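\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\C}{\mathcal{C}^{\alpha}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{A Short Proof of Emergent Security in Human-Machine Teams
with Unavoidable Congestion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In Brown's model of emergent security, selfish humans and system-minded
machines schedule jobs on a common set of servers with convex, nondecreasing,
continuously differentiable delays, while an attacker slows one server.
The main theorem for this model asserts that giving more jobs to the machines
never raises the equilibrium cost, and that some machine share below one makes
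every equilibrium optimal under every attack.
We give a short proof that needs only first-order conditions and the tangent
inequality for a convex function.
The first assertion is proved in full.
The second is proved, with an explicit threshold, whenever the servers cannot
carry all jobs free of congestion, which includes all strictly increasing
delays.
Some such hypothesis is necessary: a system with a constant-delay server refutes
the second assertion as originally stated.
A corollary gives an exact criterion for its validity throughout the model.
\end{abstract}

\section{Introduction}

When an attacker slows a server, the users of a shared system move their jobs,
and their moves can add to the damage.
Automated schedulers that aim at the performance of the whole system may be able
to offset this, even without talking to one another.
Brown~\cite{Brown} calls this effect \emph{emergent security}.
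His main theorem~\cite[Theorem~3.1]{Brown} concerns systems in which everyone
can reach every server.
It says that more machine scheduling is never harmful, and that the machines
need not control all of the jobs to make the response to every attack optimal.

The argument in~\cite{Brown} translates the system into a routing game with
tolls and heterogeneous users.
It imports a comparison with the all-selfish equilibrium, and structural facts
about equilibria, from Brown and Marden~\cite{BM17} (see
also~\cite{BM19,Chen}).
It then follows the server loads as the attack grows.
The closest later work on the first assertion is that of Hill and
Brown~\cite{HB}, who treat the larger class of series-parallel networks with
polynomial delays.
They make a small mass of altruists selfish, compare the equilibrium costs of
the two classes, deduce the direction in which each path flow moves, and bound a
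subgradient of the total cost.
Yi and Wei~\cite{YW} recover the comparison with the all-selfish equilibrium,
for delays of the form $k_it^p+b_i$, by constructing an all-selfish equilibrium
that dominates the human flow.
Related comparisons are known for coalitions that minimize their own
cost~\cite{Wan,Toso}.

This paper shows that the theorem can be read off the equilibrium conditions.
We keep two ideas from this literature: comparing the cost levels of the two
classes, as in~\cite{HB}, and comparing selfish loads server by server, as
in~\cite{YW}.
We need no perturbation of an equilibrium, no auxiliary equilibrium, and no
uniqueness or continuity result.
There are three findings.

\vspace{2mm}
\noindent{\bf Monotonicity:}
If one equilibrium is strictly cheaper than another, three comparisons of
servers show that it contains strictly fewer selfish jobs.
This proves the first assertion for all delay functions in the model.

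\vspace{2mm}
\noindent{\bf One threshold for all attacks:}
An equilibrium is optimal as soon as a server with the largest congestion
externality holds a machine job.
The externality functions do not depend on the attack.
This proves the second assertion whenever some congestion is unavoidable.

\vspace{2mm}
\noindent{\bf Servers with flat delays:}
With no further hypothesis, the second assertion of~\cite{Brown} is false.
We give a two-server counterexample, show that a threshold depending on the
attack always exists, and determine when it can be chosen independently of the
attack.

\section{Model}

We use the model of~\cite{Brown}.
A mass $n$ of infinitesimal jobs is divided among $n\geq2$ servers.
A \emph{profile} is a vector $x\geq0$ of loads with $\sum_ix_i=n$.
Server $i$ has a convex, nondecreasing, continuously differentiable delay
function $\tau_i$ on $[0,n]$, and all the values $\tau_i(0)$ are equal.

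We define the \emph{free capacity} of server $i$ as
\[
a_i:=\max\{t\in[0,n]:\tau_i(t)=\tau_i(0)\},
\]
and say that \emph{congestion is unavoidable} if $\sum_ia_i<n$.
A strictly increasing delay function has $a_i=0$.

\subsection{Adversarial action}

An attack of strength $\alpha\geq0$ produces the delays
$\tau_1^\alpha:=\tau_1+\alpha$ and $\tau_i^\alpha:=\tau_i$ for $i\geq2$.
The cost of a profile is its average delay,
\[
\C(x):=\frac1n\sum_{i=1}^nx_i\tau_i^\alpha(x_i).
\]

\subsection{Teamed scheduling}

Machine $k\in\{1,\dots,m\}$ chooses a load vector $x^k\geq0$ of total mass
$r_k$.
The sum $r:=\sum_kr_k\leq n$ is the \emph{penetration level}.
The other jobs are selfish and form a load vector $x^\s\geq0$ of mass $n-r$.
The profile $x=x^\s+\sum_kx^k$, together with this decomposition, is a
\emph{team equilibrium} if
\begin{enumerate}
\item no machine can lower $\C$ by changing only its own load vector, and
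\item every server with $x_i^\s>0$ minimizes $\tau_i^\alpha(x_i)$ among all
servers.
\end{enumerate}

\subsection{Emergent security}

\begin{definition}
A system has \emph{strong emergent security} if, for each $\alpha\geq0$, each
team equilibrium minimizes $\C$ over all profiles.
A \emph{uniform threshold} is a number $\bar r<n$ such that this holds whenever
$r\geq\bar r$, however the mass $r$ is split among machines.
\end{definition}

In these terms, \cite[Theorem~3.1]{Brown} asserts that equilibrium cost is
nonincreasing in $r$ and that a uniform threshold always exists.

\section{Contributions}

\subsection{Machines never hurt, and enough of them secure a congested system}

The threshold is expressed through two constants that depend only on the
unattacked delays:
\[
\gamma:=\min_{\text{profiles }x}\ \max_i\,x_i\tau_i'(x_i),
\qquad K:=\max_i\tau_i'(n).
\]

\begin{theorem}\label{thm:main}
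The following hold for any numbers of machines and any division of the machine
jobs among them.
\begin{enumerate}
\item[(a)] Let $\alpha\geq0$, and let $x$ and $y$ be team equilibria at
penetration levels $r$ and $r'$ respectively, with $r\geq r'$.
Then $\C(x)\leq\C(y)$.
\item[(b)] If congestion is unavoidable, then $\gamma,K>0$, and the system has
strong emergent security whenever $r>n-\gamma/K$.
In particular, $\bar r=n-\gamma/(2K)$ is a uniform threshold.
\end{enumerate}
\end{theorem}
\vspace{2mm}

All proofs are collected in the Appendix, and that of Theorem~\ref{thm:main}
uses no other result.

Part~(a) allows $r=r'$, so all team equilibria at one level have the same cost.
In part~(b), every profile has a load of at least $1$, so
$\gamma\geq\min_i\tau_i'(1)$.
For strictly increasing delays it is therefore enough that
\[
n-r<\frac{\min_i\tau_i'(1)}{\max_i\tau_i'(n)}.
\]
The proof uses neither the equality of the values $\tau_i(0)$ nor the fact that
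only one server is attacked.
The same threshold thus works against an attacker who adds a separate constant
to the delay of every server.

\subsection{Loss of the uniform threshold due to flat delays}

The hypothesis of part~(b) is absent from~\cite{Brown}, but it cannot be
deleted.
The obstruction is Pigou's classical two-link example, whose scale the attacker
is free to choose.

\begin{proposition}\label{prop:counter}
Let $n=2$, $\tau_1(t)=1$ and $\tau_2(t)=1+t$.
For every $r<2$, the attack $\alpha=2-r$ admits a team equilibrium whose cost
exceeds the optimum by $\alpha^2/8$.
Hence this system has no uniform threshold.
\end{proposition}
\vspace{2mm}

These delays meet all the assumptions of~\cite{Brown}.
What remains true under those assumptions alone follows from part~(a).
Given $\alpha$, let $b(z)$ be the total load on the minimum-delay servers of a
profile $z$, and put
\[
\beta(\alpha):=\sup\{b(z):z\text{ minimizes }\C\}.
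\]

\begin{corollary}\label{cor:exact}
For all delay functions in the model:
\begin{enumerate}
\item[(a)] For each $\alpha\geq0$ we have $\beta(\alpha)>0$.
Every team equilibrium is optimal if $r>n-\beta(\alpha)$, and none is if
$r<n-\beta(\alpha)$.
\item[(b)] A uniform threshold exists if and only if
$\inf_{\alpha\geq0}\beta(\alpha)>0$.
\item[(c)] A uniform threshold can fail to exist only if
\[
\min_ia_i=0\quad\text{and}\quad\sum_{i\geq2}a_i<n\leq\sum_{i\geq1}a_i.
\]
\end{enumerate}
\end{corollary}
\vspace{2mm}

The original statement can therefore fail only when all jobs could be served
without congestion, and the attacked server is needed to do so.
The quantity $n-\beta(\alpha)$ is not new.
For a fixed instance, the least controlled mass that supports an optimum is the
\emph{price of optimum} of Kaporis and Spirakis~\cite{KS}; see also Sharon et
al.~\cite{Sharon}.
Theorem~\ref{thm:main}(a) supplies the passage from one optimal equilibrium to
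all of them.

\section{Conclusion}

When all schedulers share all servers, monotonicity in the machine share follows
from a direct comparison of two equilibria.
If congestion is also unavoidable, optimality under every attack at high machine
shares follows from inspecting one server.
If congestion can be avoided, an attack matched to the selfish mass may defeat
every machine share below one.

\section*{Appendix}

\section*{Proof of Theorem~\ref{thm:main}}

Fix $\alpha$.
Write $\ell_i:=\tau_i^\alpha$ for the delay, $e_i(t):=t\tau_i'(t)\geq0$ for the
externality, and $\mu_i:=\ell_i+e_i$ for the marginal cost.
All three are nondecreasing.
For a profile $x$, let
\[
L(x):=\min_i\ell_i(x_i)\ \leq\ M(x):=\min_i\mu_i(x_i).
\]
Note that $\mu_i$ is the derivative of $t\ell_i(t)$.
At a team equilibrium,
\begin{align}
i\text{ holds selfish jobs}&\implies\ell_i(x_i)=L(x),\label{eq:S}\\
i\text{ holds machine jobs}&\implies\mu_i(x_i)=M(x).\label{eq:M}
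\end{align}
Here~\eqref{eq:S} is the definition, and if~\eqref{eq:M} failed, a machine could
lower the cost by moving a little mass to a server of smaller marginal cost.
Since $t\ell_i(t)$ is convex and all profiles have the same mass, any two
profiles $x,y$ satisfy
\begin{equation}\label{eq:T}
\C(y)-\C(x)\geq\frac1n\sum_i\bigl(\mu_i(x_i)-M(x)\bigr)(y_i-x_i).
\end{equation}

\vspace{1mm}
\noindent\emph{Part (a).}
We assume $\C(y)<\C(x)$ and show that $r<r'$.

By~\eqref{eq:T}, some server $i$ has $y_i<x_i$ and $\mu_i(x_i)>M(x)$.
By~\eqref{eq:M}, it holds only selfish jobs in $x$, so
$\ell_i(x_i)=L(x)<\mu_i(x_i)$.
Thus $\tau_i'(x_i)>0$, which gives
\[
L(y)\leq\ell_i(y_i)<\ell_i(x_i)=L(x).
\]
Some other server $j$ has $y_j>x_j$.
As $\ell_j(y_j)\geq L(x)>L(y)$, it holds only machine jobs in $y$, which gives
\[
M(y)=\mu_j(y_j)\geq\mu_j(x_j)\geq M(x).
\]
Now take any server $h$ with $y_h^\s>0$.
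Then $\ell_h(y_h)=L(y)<\ell_h(x_h)$, so $y_h<x_h$.
Adding $e_h(y_h)\leq e_h(x_h)$ to the inequality between delays gives
\[
\mu_h(x_h)>\mu_h(y_h)\geq M(y)\geq M(x).
\]
By~\eqref{eq:M}, $x_h^\s=x_h>y_h^\s$.
So $x^\s\geq y^\s$ on every server, and strictly on server $i$.
Summing yields $n-r>n-r'$.

\vspace{2mm}
\noindent\emph{Part (b).}
Every profile has a server with $x_i>a_i$, and there
$e_i(x_i)\geq\tau_i(x_i)-\tau_i(0)>0$.
Hence $K>0$, and $\gamma>0$ by compactness.

Let $x$ be a team equilibrium with $r>n-\gamma/K$, and let $i$ maximize
$e_i(x_i)$.
Then $Kx_i\geq e_i(x_i)\geq\gamma$, so $x_i>n-r$ and server $i$ holds machine
jobs.
A server $h$ holding selfish jobs has neither a larger delay nor a larger
externality than $i$, so
\[
\mu_h(x_h)\leq\mu_i(x_i)=M(x).
\]
Together with~\eqref{eq:M}, this shows that every loaded server has marginal
cost $M(x)$.
Each term on the right of~\eqref{eq:T} is then nonnegative for every profile
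$y$, so $x$ is optimal.
\done

\section*{Proof of Proposition~\ref{prop:counter}}

Place the selfish jobs, of mass $2-r=\alpha$, on server~$2$, and all machine
jobs on server~$1$.
Both delays equal $1+\alpha$, so the selfish jobs are at a minimum-delay server.
For $t\in[0,2]$,
\[
\C(2-t,t)=1+\alpha+\tfrac12\,t(t-\alpha).
\]
Our profile has $t=\alpha$.
A machine can only increase $t$, which raises the cost, so this is a team
equilibrium.
The minimum is at $t=\alpha/2$ and is smaller by $\alpha^2/8$.
\done

\section*{Proof of Corollary~\ref{cor:exact}}

We keep the notation of the first proof.

\vspace{1mm}
\noindent\emph{Part (a).}
Let $z$ be optimal.
As in~\eqref{eq:M}, all its loaded servers have marginal cost $M(z)$.
Empty servers have zero externality, so some loaded server $i$ maximizes
$e_i(z_i)$.
For any such $i$ and every $j$,
\begin{equation}\label{eq:fast}
\ell_i(z_i)=M(z)-e_i(z_i)\leq\mu_j(z_j)-e_j(z_j)=\ell_j(z_j).
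\end{equation}
Hence $\beta(\alpha)\geq b(z)\geq z_i>0$.

If $r>n-\beta(\alpha)$, choose an optimal $z$ with $b(z)>n-r$.
Declare a mass $n-r$ of the jobs on its minimum-delay servers selfish, and share
the rest among the machines in the amounts $r_k$.
No machine can improve on a global optimum, so this is a team equilibrium.
By Theorem~\ref{thm:main}(a), all team equilibria at level $r$ are optimal.
Conversely, an optimal team equilibrium $z$ has
$n-r\leq b(z)\leq\beta(\alpha)$ by~\eqref{eq:S}.

\vspace{1mm}
\noindent\emph{Part (b).}
This follows from part~(a) once we know that team equilibria exist, which is
standard.
Map $(x^\s,x^1,\dots,x^m)$ to the set of tuples with the same masses whose
selfish jobs lie on minimizers of $\ell_i(x_i)$ and whose machine jobs lie on
minimizers of $\mu_i(x_i)$.
This map on a compact convex set has nonempty convex values and a closed graph,
so it has a fixed point by Kakutani's theorem.
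That point satisfies~\eqref{eq:S} and~\eqref{eq:M}.
A deviating machine can reduce loads only on servers of marginal cost $M(x)$, so
by~\eqref{eq:T} it gains nothing.

\vspace{1mm}
\noindent\emph{Part (c).}
If $\sum_ia_i<n$, Theorem~\ref{thm:main}(b) gives a uniform threshold.
If $\sum_{i\geq2}a_i\geq n$, the unattacked servers can give every job the least
possible delay $\tau_2(0)$, so $\beta(\alpha)=n$ for all $\alpha$.
Finally, take $z$ and $i$ as in~\eqref{eq:fast}.
If $e_i(z_i)>0$, then $b(z)\geq z_i>a_i$.
If $e_i(z_i)=0$, then~\eqref{eq:fast} applies to every loaded server, and
$b(z)=n$.
Thus $\beta(\alpha)\geq\min_ia_i$ for all $\alpha$, and part~(b) completes the
proof.
\done

\end{document}
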